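# Convergent Performance Guarantees for Kernelized Data-Enabled Predictive Control of Stable Systems Under Tightly Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper strengthens the performance guarantee of robust and kernelized data-enabled predictive control (RoKDeePC). That guarantee bounds the realized cost by the optimization cost plus an assumed prediction error, and it can deteriorate as noisy data accumulates. We give a structured variant that first denoises the outputs by second-order cone programs. Given bounds on the signals, the noise, and the kernel approximation of the dynamics, its optimization cost bounds the realized cost for every noise realization.

We then show that, with high probability, the gap between the two costs vanishes as the data length $T$ grows at a fixed noise level. This requires stable dynamics in the kernel space, exciting data, independent noise with enough mass near its known bound, and an initial trajectory of logarithmic length. The noise level must be below a threshold independent of $T$, unless a fading-memory bound is known and input windows recur. For inputs that meet the output constraints with a margin, the gap is $O(T^{-\chi})$ for every $\chi<1$ with polynomial, Gaussian, and exponential kernels. For Sobolev kernels of integer order $\nu+d/2$, where $\nu>2$ and $d$ is the one-step regressor dimension, it is $O((\log T/T)^{\nu/(\nu+d)})$ in the explored region. We prove that no deterministic guarantee can improve this last order.

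**Index Terms**—Data-driven control, kernel methods, measurement noise, predictive control, robust optimization.

## I. Introduction

A data-driven controller is most useful when it can tell, before an input is applied, how much that input may cost. Such a bound should hold for all admissible noise, and it should approach the true cost as data accumulates. With noisy outputs these requirements are hard to combine, because past outputs are also arguments of the unknown dynamics.

Indirect methods first bound the model error. Deterministic bounds for kernel regression [4] have been used in predictive control [7], and optimal bounds are given in [5], [6]. Set-membership estimates are known to shrink when the disturbance visits the boundary of its range [9]–[11]. These results take the regressors as exact. With noisy regressors the consistent models form a nonconvex set, for which relaxations exist in the linear case [12], [13]. Statistical methods can recover trajectories or vector fields from noisy observations [14], [15], but their error bounds do not hold for every noise realization.

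Direct methods build on the Fundamental Lemma [2] and data-enabled predictive control (DeePC) [3]. For nonlinear systems, Huang, Lygeros, and Dörfler [1] introduced RoKDeePC and proved that its realized cost is at most its optimization cost plus an assumed prediction error $\beta_e$. Liu et al. [8] recently proved practical closed-loop stability of a related scheme by merging noise and prediction error into one bound. Neither result shows that the guarantee becomes exact at a fixed noise level.

In this paper, we modify RoKDeePC to use the fact that the data comes from one trajectory of a time-invariant system. We obtain a deterministic cost bound without the term $\beta_e$ (Theorem III.3). Under stability, excitation, and noise conditions, we bound its conservatism and the suboptimality of the resulting input (Theorem IV.4). For Sobolev kernels, the first rate is optimal and the second is optimal up to a logarithmic factor (Theorem V.1). We are not aware of an earlier deterministic cost bound that attains these rates with noisy regressors.

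Several tools are borrowed. The denoising step is a form of optimization-based bound tightening [17]. The regularizer comes from optimal recovery [18] and appears in the dual problem of [5]. Chaining short predictors and propagating Lipschitz error bounds follow [20] and [19]. Excluding models by extreme noise values is the idea behind [9]–[11], and the form of our rate is familiar from boundary regression with exact regressors [16]. The main new steps are a recursion over level sets, which retains this rate with noisy regressors, and a proof that $O(\log\log T)$ rounds of convex tightening attain it.

Section II introduces the setting and reviews the guarantee of [1]. Section III presents the structured algorithm. Section IV proves convergence, Section V gives lower bounds, and Section VI concludes.

## Notation

We write $[n]=\{1,\dots,n\}$, $x_{[i]}$ for an entry of $x$, and $\mathrm{col}(\cdot)$ for vertical stacking. The symbols $|\cdot|$ and $\|\cdot\|$ denote the maximum norm and the 2-norm, or the induced matrix norms, and $\|x\|_Q^2=x^\top Qx$. For a vector-valued function, $\|f\|_\Omega=\sup_{z\in\Omega}|f(z)|$ and $\|f\|_{\mathcal H}=\max_i\|f_{[i]}\|_{\mathcal H}$. Cubes are axis-parallel, and logarithms are natural.

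## II. Kernel-Based Prediction From Noisy Data

### A. Systems and data

Consider a system with $m$ inputs, $p$ outputs, and lag $n\ge1$,
$$y_t=F(z_t(y)),\qquad z_t(y)=\mathrm{col}(u_{t-n},\dots,u_t,\xi_t(y))\in\mathbb R^d,\tag{1}$$
where $\xi_t(y)=\mathrm{col}(y_{t-n},\dots,y_{t-1})$ and $d=m(n+1)+pn$.

Two records are available. The offline record is indexed by $t=1-n,\dots,T$, with $T\ge3$. The online record, or initial trajectory, contains the latest $T_{\rm ini}\ge n$ samples and is also indexed from $1-n$. Inputs are exact, and outputs are measured as $\hat y_t=\bar y_t+w_t$. We write $\bar z_t=z_t(\bar y)$.

Let $\mathcal U\subset\mathbb R^{mN}$ and $\mathcal Y\subset\mathbb R^{pN}$ be the constraint sets over a horizon $N$. If $u\in\mathcal U$ produces the output $y_{\rm sys}$, its cost is
$$c_{\rm realized}(u)=\ell(u)+\|y_{\rm sys}-r\|_Q ,$$
with input cost $\ell$, reference $r$, and $Q\succeq0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$ on $\mathbb R^d$.

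**Assumption 1.** Constants $R,B,\beta,\varepsilon$ are known such that:

1. The recorded inputs, the noise-free recorded outputs, and the elements of $\mathcal U$ and $\mathcal Y$ have maximum norm at most $R$. We put $\mathcal Z=[-R,R]^d$.
2. The space $\mathcal H$ embeds continuously in $C^2(\mathcal Z)$, and $\|F-\bar f\|_{\mathcal Z}\le\beta$ for some $\bar f$ in $\mathcal B=\{f\in\mathcal H^p:\|f\|_{\mathcal H}\le B\}$.
3. In both records, $|w_t|\le\varepsilon$.

Thus $\beta=0$ is allowed when $F\in\mathcal B$, regardless of the data. Write $\partial f$ for the Jacobian with respect to $\xi$. The kernel and $B$ determine constants $L_1,L_2$ such that
$$|\partial f(z)|\le L_1,\qquad|\partial f(z)-\partial f(z')|\le L_2|z-z'|\qquad(f\in\mathcal B,\ z,z'\in\mathcal Z).$$

### B. Review of the RoKDeePC guarantee

In [1], a multi-step kernel gives a Gram matrix $\hat{\mathbf K}$ and a kernel vector $\hat k(u)$, and $\hat Y_{\rm F}$ collects the future outputs. Bars denote the noise-free versions. The optimization cost $c_{\rm RoK}(u)$ is the minimum over feasible $g$ of
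$$\ell(u)+\|\hat Y_{\rm F}g-r\|_Q+\lambda_k\|(\hat{\mathbf K}+\gamma I)g-\hat k(u)\|+\lambda_k\rho_1\sqrt{\|g\|^2+1}+\rho_2\|g\|.$$
Theorem III.3 of [1] states that $c_{\rm realized}\le c_{\rm RoK}+\beta_e$, where $\beta_e$ bounds the error of the noise-free kernel predictor. It requires $\rho_1\ge\|\hat{\mathbf K}-\bar{\mathbf K}\|_F$, and its proof takes $\lambda_k\ge\|Q^{1/2}\bar Y_{\rm F}(\bar{\mathbf K}+\gamma I)^{-1}\|$. Hence
$$c_{\rm RoK}(u)-\ell(u)\ge\lambda_k\rho_1\ge\frac{\|Q^{1/2}\bar Y_{\rm F}\|\,\|\hat{\mathbf K}-\bar{\mathbf K}\|_F}{\|\bar{\mathbf K}\|+\gamma}.\tag{2}$$
Suppose that the kernel is bounded on the data, $\gamma=O(T)$, and the entries of $Q^{1/2}\bar Y_{\rm F}$ and $\hat{\mathbf K}-\bar{\mathbf K}$ have mean squares bounded away from zero. Then (2) grows at least like $\sqrt T$. A convergent guarantee therefore needs a different robustification.

One could instead apply the optimal bounds of [5], [6] at the measured regressors, with the noise bound inflated to $(1+L_1)\varepsilon$. However, suppose that $\|F\|_{\mathcal H}<B$ and that the Lipschitz constant of $F$ is below $L_1$. Then a fixed neighborhood of $F$ satisfies all the inflated constraints, so these bounds do not tend to zero either.

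## III. Structured RoKDeePC

### A. Denoising with guaranteed error bounds

We start from boxes $I_t$ such that
$$\bar y_t\in I_t\subseteq\{y\in\mathbb R^p:|y-\hat y_t|\le\varepsilon,\ |y|\le R\}.\tag{3}$$
Let $\varepsilon_1$ be a bound on $|y-\bar y_t|$ for $y\in I_t$, in both records. The default choice is equality in (3), with $\varepsilon_1=2\varepsilon$. For a scalar sequence $b$, put $b_t^-=\max_{i\in[n]}b_{t-i}$.

**Algorithm 1** (Denoising a record).

*Input:* a record, its boxes, and a convex set $\mathcal F$ with $\bar f\in\mathcal F\subseteq\mathcal B$.

*Initialization:* $S_0=\mathcal F\times\prod_tI_t$ and $k_{\max}=1+\lceil9\log\log T\rceil$.

*Iterate* for $k=0,\dots,k_{\max}$:

1. Pick $(f^k,y^k)\in S_k$. Put $z_t^k=z_t(y^k)$ and $b_{k,t}=\sup_{(f,y)\in S_k}|y_t-y_t^k|$. Stop if $k=k_{\max}$.
2. For $t\ge1$, compute
$$\theta_{k,t}=np\sup_{(f,y)\in S_k}\max_{i,j}\big|\partial(f-f^k)(z^k_t)_{[ij]}\big|,\qquad \eta_{k,t}=\beta+\theta_{k,t}b_{k,t}^-+\tfrac12L_2(b_{k,t}^-)^2.$$
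3. Let $S_{k+1}$ consist of the pairs $(f,y)\in S_k$ such that, for all $t\ge1$,
$$|y_t-f(z^k_t)-\partial f^k(z^k_t)\,\xi_t(y-y^k)|\le\eta_{k,t}.\tag{4}$$

*Output:* the last $y^k$, the last radii $b_{k,t}$, and the set of functions occurring in $S_{k_{\max}}$.

We run the algorithm once offline with $\mathcal F=\mathcal B$. Its output set is then used as $\mathcal F$ for the online record.

Constraint (4) is linear in $(f,y)$, and each supremum reduces to maximizing finitely many linear functionals. Projecting $f$ onto the representers of the functionals involved turns each maximization into a finite second-order cone program (SOCP). For fixed $m,p,n$, we solve $O(T\log\log T)$ SOCPs offline and $O(T_{\rm ini}\log\log T)$ online.

**Lemma III.1.** *Under Assumption 1, every $S_k$ contains $(\bar f,\bar y)$. Moreover, every $(f,y)\in S_{k+1}$ satisfies $|y_t-f(z_t(y))|\le2\eta_{k,t}$ for $t\ge1$.*

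*Proof.* For $(f,y)\in S_k$, Taylor's theorem gives
$$|f(z_t(y))-f(z_t^k)-\partial f^k(z_t^k)\xi_t(y-y^k)|\le\eta_{k,t}-\beta .$$
Since $|\bar y_t-\bar f(\bar z_t)|\le\beta$, the first claim follows by induction. Combining the same inequality with (4) gives the second. ∎

### B. The structured RoKDeePC algorithm

Let $\tilde y_j$ and $b^{\rm d}_j$ be the denoised offline outputs and their radii. Put $\tilde z_j=z_j(\tilde y)$ and $\tilde Y=[\tilde y_1\ \cdots\ \tilde y_T]$. Let $\tilde{\mathbf K}$ and $\tilde k(z)$ be the Gram matrix and kernel vector of $\tilde z_1,\dots,\tilde z_T$. With $\sigma_j=b_j^{\rm d}+L_1(b^{\rm d})_j^-+\beta$, define the regularizer
$$h(z,g)=B\sqrt{K(z,z)-2g^\top\tilde k(z)+g^\top\tilde{\mathbf K}g}+\sum_{j=1}^T\sigma_j|g_{[j]}|.$$
The next result is standard optimal-recovery duality [18].

**Lemma III.2.** *Under Assumption 1, $|\bar f(z)-\tilde Yg|\le h(z,g)$ for all $z$ and $g$, and*
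$$\inf_gh(z,g)=\max\{\phi(z):\phi\in\mathcal H,\ \|\phi\|_{\mathcal H}\le B,\ |\phi(\tilde z_j)|\le\sigma_j\ \forall j\}.\tag{5}$$

*Proof.* By the reproducing property,
$$h(z,g)=\max_{\|\phi\|_{\mathcal H}\le B,\ |v_j|\le\sigma_j}\Big[\phi(z)-\sum_jg_{[j]}(\phi(\tilde z_j)+v_j)\Big].$$
Lemma III.1 gives $|\tilde y_j-\bar f(\tilde z_j)|\le\sigma_j$. Taking $\phi=\pm\bar f_{[i]}$ proves the first claim. The maximization is over a weakly compact convex set, so the minimax theorem allows us to minimize over $g$ first. The inner infimum is $-\infty$ unless $v_j=-\phi(\tilde z_j)$ for all $j$, which gives (5). ∎

Now shift time so that the first future sample is $t=1$. For $1-n\le t\le0$, let $(y_t,b_t)$ be the last $n$ outputs and radii of the online run. With $\lambda=\sqrt p\,\|Q^{1/2}\|$, define
$$\begin{aligned}c_{\rm opt}(u)=\inf_{g_1,\dots,g_N}\ &\ell(u)+\|y-r\|_Q+\lambda\|b\|\\ \text{s.t.}\ \ &y_t=\tilde Yg_t,\qquad b_t=L_1b_t^-+\beta+h(z_t(y),g_t),\quad t\in[N],\\ &\{y':|y'_t-y_t|\le b_t\ \forall t\in[N]\}\subseteq\mathcal Y,\end{aligned}\tag{6}$$
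where $y$ and $b$ in the cost stack the times $1,\dots,N$. Structured RoKDeePC minimizes $c_{\rm opt}$ over $\mathcal U$. As in [1], this problem is nonconvex.

### C. Performance guarantee of structured RoKDeePC

**Theorem III.3.** *Let Assumption 1 hold. For every $u\in\mathcal U$ for which (6) is feasible,*
$$y_{\rm sys}\in\mathcal Y\qquad\text{and}\qquad c_{\rm realized}(u)\le c_{\rm opt}(u).$$

*Proof.* Take any feasible $g_1,\dots,g_N$. We claim that $|y_{{\rm sys},t}-y_t|\le b_t$. For $t\le0$ this follows from Lemma III.1. If it holds before time $t$, the last constraint of (6) places both $z_t(y)$ and $z_t(y_{\rm sys})$ in $\mathcal Z$. Hence
$$|y_{{\rm sys},t}-y_t|\le\beta+L_1b_t^-+|\bar f(z_t(y))-\tilde Yg_t|\le b_t.\tag{7}$$
Thus $y_{\rm sys}\in\mathcal Y$ and $\|y_{\rm sys}-y\|_Q\le\lambda\|b\|$. The triangle inequality completes the proof. ∎

This guarantee needs no stability, excitation, or randomness, and it also covers the realized output constraints. The known constants of Assumption 1 replace the error $\beta_e$ and the threshold for $\lambda_k$, both of which depend on noise-free data.

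## IV. Convergence of the Performance Guarantee

### A. Kernels and assumptions

Fix $\chi\in(0,1)$. We consider two cases.

**(S)** The space $\mathcal H$ is the Sobolev space $W^{\tau,2}(\mathbb R^d)$ with an equivalent norm, as for Matérn kernels. Here $\tau$ is an integer and $\nu=\tau-d/2>2$. The set $\Omega_0=\Omega\subseteq\mathcal Z$ is compact, and
$$a_T=(\log T/T)^{\nu/(\nu+d)},\qquad H_T=a_T^{1/\nu}.$$

**(E)** The kernel is polynomial, Gaussian, or exponential, as in the experiments of [1]. Here $\Omega=\mathcal Z$, the set $\Omega_0\subseteq\mathcal Z$ is any fixed cube, and
$$a_T=T^{-\chi},\qquad H_T=(\log T)^{-3}.$$

**Assumption 2.** There are constants $\kappa\ge1$, $\varrho\in(0,1)$, $c_0,\mu\in(0,1]$, and $\zeta\ge0$ such that:

1. *Stability.* Let $J_t=\partial\bar f(\bar z_t)$. Along each record, every solution of $e_t=J_t\xi_t(e)+v_t$ satisfies
$$|e_t|\le\kappa\Big(\varrho^{2t}|\xi_1(e)|+\sum_{j=1}^t\varrho^{2(t-j)}|v_j|\Big),\qquad t\ge1.$$
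2. *Domain.* The regressors $\bar z_t$ of both records lie in $\Omega$. For $z\in\Omega$ and $H\le1$, the set $\{z'\in\Omega:|z'-z|\le H\}$ contains a cube of side $c_0H$.
3. *Excitation.* Every cube in $\Omega_0$ of side $H\ge H_T$ contains at least $c_0TH^d$ offline regressors $\bar z_t$.
4. *Noise.* Given the noise-free offline trajectory, the offline vectors $w_t$ are independent. For all $t\in[T]$, $i\in[p]$, $a\in(0,1]$, and both signs,
$$\mathbb P(\pm w_{t[i]}\ge\varepsilon-\zeta-a)\ge\mu a .$$

The algorithm uses none of these constants. The number $\zeta$ measures how much $\varepsilon$ overestimates the noise. Uniform noise on $[-\varepsilon,\varepsilon]^p$ has $\zeta=0$, and any fixed admissible noise sequence has $\zeta=2\varepsilon$.

Excitation holds with probability tending to one if the law of $\bar z_t$, given the past a fixed number of steps earlier, has a density bounded below on $\Omega_0$. This follows from a Chernoff bound and a union bound over dyadic cubes. Case (S) requires the whole operating region to be explored, whereas one small cube suffices in case (E).

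Below, $C$ denotes constants that depend only on $K,R,B,m,p,n,N,Q,\Omega,\Omega_0,\kappa,\varrho,c_0,\mu,\chi$. The same applies to the thresholds $T_0$ and $\varepsilon_0\le1/2$, and we take $T\ge T_0$ throughout. Increasing $\chi$ strengthens the final theorem, so we assume $\chi\ge5/6$ and, in case (S), $\chi\ge\nu/(\nu+d)$.

Put $A=2\kappa/(1-\varrho)$ and $t_0=\lceil\log T/\log(1/\varrho)\rceil$. Summing geometric series in the stability condition shows that
$$|\xi_1(e)|\le\varepsilon_1,\quad|v_t|\le x+\varepsilon_1\varrho^t\ \ \forall t\ge1\quad\Longrightarrow\quad|e_t|\le A(x+\varepsilon_1\varrho^t)\ \ \forall t\ge1-n.\tag{8}$$

### B. Convergence of the denoising step

For a function $\delta$, let $M_\delta(a)$ count the offline times $t\in[T]$ with $|\delta(\bar z_t)|>a$. We first need a sampling inequality that tolerates exceptional points.

**Lemma IV.1.** *Let Assumptions 1 and 2 hold, and let $\|\delta\|_{\mathcal H}\le2B$.*

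- *In case (S), if $a\ge a_T$ and $M_\delta(a)\le C'Ta^{d/\nu}$, then $\|\delta\|_\Omega\le Ca$, where $C$ also depends on $C'$.*
- *In case (E), fix $\chi'<1$. If $a\ge1/T$ and $M_\delta(a)\le T(\log T)^{-2d-1}$, then $\|\delta\|_\Omega\le Ca^{\chi'}$, where $C$ also depends on $\chi'$.*

*Proof.* See Appendix A. ∎

Call $\delta$ *$s$-consistent* if $\|\delta\|_{\mathcal H}\le2B$ and some sequence $e$ on the offline record satisfies
$$|e_t|\le\varepsilon_1,\qquad|e_t-w_t|\le\varepsilon,\qquad|e_t-J_t\xi_t(e)-\delta(\bar z_t)|\le s+\varepsilon_1\varrho^t,\tag{9}$$
with the last inequality required for $t\in[T]$. Such a model error cannot be ruled out by the linearized dynamics with slack $s$.

**Proposition IV.2.** *Let Assumptions 1 and 2 hold with $\varepsilon_1\le1$. With probability at least $1-1/T$, for all $s\ge0$, every $s$-consistent $\delta$ satisfies*
$$\|\delta\|_\Omega\le C\big(a_T+(s+\zeta)^\chi\big).$$

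*Proof.* See Appendix B. ∎

Each round of Algorithm 1 reduces the slack available in the next round. Put $\alpha=a_T+(\beta+\zeta)^\chi$.

**Lemma IV.3.** *Let Assumptions 1 and 2 hold with $\varepsilon_1,\beta,\zeta\le\varepsilon_0$. On the event of Proposition IV.2, both runs of Algorithm 1 return radii at most $C(\alpha+\varepsilon_1\varrho^t)$.*

*Proof.* For a pair $(f,y)$, write $\delta=f-\bar f$ and $e=y-\bar y$. Say that a set has *size $x$* if all its pairs satisfy
$$\|\delta\|_\Omega\le x,\qquad|e_t|\le A(2x+\varepsilon_1\varrho^t)\quad\forall t.$$

First, $\|\delta\|_\Omega\le x\le1$ implies $\|\partial\delta\|_\Omega\le C\sqrt x$. Indeed, within distance $\sqrt x$ of any $z\in\Omega$ there is a cube in $\Omega$ of side $c_0\sqrt x$. By the mean value theorem, each entry of $\partial\delta$ has magnitude at most $2\sqrt x/c_0$ somewhere in that cube. The Lipschitz bound on $\partial\delta$ gives the claim.

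Next, the residual $\mathcal R_t=e_t-J_t\xi_t(e)-\delta(\bar z_t)$ can be written as
$$\mathcal R_t=[y_t-f(z_t(y))]+[f(z_t(y))-f(\bar z_t)-J_t\xi_t(e)]-[\bar y_t-\bar f(\bar z_t)].\tag{10}$$
Suppose that $S_k$ has size $x\le1$, and put $\omega_t=x+\varepsilon_1\varrho^t$. Then $b_{k,t}^-\le C\omega_t$ and $\theta_{k,t}\le C(\sqrt x+\omega_t)$. For pairs in $S_{k+1}$, we bound the first bracket of (10) by Lemma III.1 and the second by Taylor's theorem. This gives
$$|\mathcal R_t|\le3\beta+C(\sqrt x+\omega_t)\omega_t\le3\beta+Cx^{3/2}+C(\sqrt x+\varepsilon_1)\varepsilon_1\varrho^t .$$
Hence, for $x$ and $\varepsilon_1$ below a small constant $x_*$,
$$|\mathcal R_t|\le s+\varepsilon_1\varrho^t,\qquad s=3\beta+Cx^{3/2}.\tag{11}$$

In the offline run, (3) and (11) show that $\delta$ is $s$-consistent. Since $3\chi/2\ge5/4$, Proposition IV.2 gives
$$\max\{s,\|\delta\|_\Omega\}\le C_0(\alpha+x^{5/4})$$
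for some $C_0\ge1$ independent of $x_*$. Decrease $x_*$ so that $x_*\le\exp(-1)$ and $C_0x_*^{1/8}\le1/2$. Then both $s$ and $\|\delta\|_\Omega$ are at most
$$x'=\max\{2C_0\alpha,\ x^{9/8}\}.$$
By (8), $S_{k+1}$ has size $x'$.

To start the induction, note that $\eta_{0,t}\le\beta+C\varepsilon_1$. Thus (10) gives $|\mathcal R_t|\le C(\beta+\varepsilon_1)$ on $S_1$. For small $\varepsilon_0$ and large $T_0$, Proposition IV.2 and $|e_t|\le\varepsilon_1$ show that $S_1$ has size $x_*$, and also $2C_0\alpha\le x_*$. Since $(9/8)^{k_{\max}-1}\ge\log T$ and $\alpha\ge1/T$, the final set has size $2C_0\alpha$.

In the online run, every $f\in\mathcal F$ already satisfies $\|\delta\|_\Omega\le2C_0\alpha$, so $S_1$ has size $x_*$. Inequality (11) still holds with $s\le x'$, and (8) gives the same recursion. In both runs, the returned radii are therefore at most $2A(4C_0\alpha+\varepsilon_1\varrho^t)$. ∎

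### C. A two-sided performance guarantee

Let $\mathcal U_\Delta$ be the set of $u\in\mathcal U$ whose realized regressors lie in $\Omega$ and for which $\{y:|y-y_{\rm sys}|\le\Delta\}\subseteq\mathcal Y$. In case (E), the second condition implies the first.

**Theorem IV.4.** *Let Assumptions 1 and 2 hold in case (S) or (E). There are constants $C,T_0,\varepsilon_0>0$, independent of $T$ and $T_{\rm ini}$, with the following property. Suppose that $T\ge T_0$ and $\varepsilon_1,\beta,\zeta\le\varepsilon_0$, and put*
$$\Delta=C\big(a_T+(\beta+\zeta)^\chi+\varepsilon_1\varrho^{T_{\rm ini}}\big).$$
*With probability at least $1-1/T$ over the offline noise, simultaneously for all online records satisfying the assumptions and all $u\in\mathcal U_\Delta$, problem (6) is feasible and*
$$c_{\rm realized}(u)\le c_{\rm opt}(u)\le c_{\rm realized}(u)+\Delta.\tag{12}$$
*In particular, if a feasible $u^\star$ minimizes $c_{\rm opt}$ over $\mathcal U$ to within $\iota\ge0$, then*
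$$c_{\rm realized}(u^\star)\le\inf_{u\in\mathcal U_\Delta}c_{\rm realized}(u)+\Delta+\iota.\tag{13}$$

*Proof.* Work on the event of Proposition IV.2. By Lemma IV.3, any $\phi$ feasible in (5) satisfies
$$|\phi(\bar z_j)|\le\sigma_j+L_1(b^{\rm d})_j^-\le C\alpha,\qquad j\ge t_0.$$
Hence $M_\phi(C\alpha)\le t_0=O(\log T)$. Lemma IV.1 gives $\|\phi\|_\Omega\le C\alpha$ in case (S). In case (E), run the preceding arguments with $\sqrt\chi$ in place of $\chi$ and take $\chi'=\sqrt\chi$. This gives the same bound. By (5),
$$\inf_gh(z,g)\le C\alpha+L_1|z-z'|\tag{14}$$
whenever $z\in\mathcal Z$ and $z'\in\Omega$ have the same input coordinates.

Put $\Delta'=\alpha+\varepsilon_1\varrho^{T_{\rm ini}}$. By Lemma IV.3, the initial radii in (6) are at most $C\Delta'$. Given $u\in\mathcal U_\Delta$, choose $g_1,\dots,g_N$ successively, each minimizing $h(z_t(y),\cdot)$ to within $a_T$. As long as $z_t(y)\in\mathcal Z$, (7) and (14) give
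$$|y_{{\rm sys},t}-y_t|\le b_t\le2L_1b_t^-+C\alpha .$$
This recursion keeps $b_t\le C_N\Delta'$ for $t\le N$, with a constant $C_N$.

Choose the constant in $\Delta$ to be at least $2C_N\max\{1,\lambda\sqrt N\}$. The margin in $\mathcal U_\Delta$ then keeps $z_t(y)$ in $\mathcal Z$ at every step and ensures the last constraint of (6). The cost of this feasible point is at most $c_{\rm realized}(u)+2\lambda\|b\|$. Together with Theorem III.3, this proves (12). Finally, $c_{\rm realized}(u^\star)\le c_{\rm opt}(u^\star)\le c_{\rm opt}(u)+\iota$ gives (13). ∎

When $\beta=\zeta=0$ and $T_{\rm ini}\ge t_0$, the gap is $O(a_T)$ although the noise level stays fixed. The exponent does not depend on $N$, but the constant may grow exponentially with it. The proof also shows that, for given $u$, a bound satisfying (12) is obtained from $N$ successive SOCPs.

### D. Large noise levels

With the default boxes, Theorem IV.4 requires $2\varepsilon\le\varepsilon_0$. A known fading-memory bound removes this restriction. As in [14], we compare samples with similar histories. Fix $W\in\mathbb N$, and suppose that the $W$ most recent inputs are available at every recorded time. Call two times *neighbors* if these input windows differ by at most $1/W$.

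**Corollary IV.5.** *Let Assumptions 1 and 2 hold with arbitrary $\varepsilon$ and with $\beta,\zeta\le\varepsilon_0/4$. Suppose that noise-free outputs at neighboring times differ by at most a known $\varepsilon_2\le\varepsilon_0/4$, and that each time in either record has at least $\sqrt T$ offline neighbors $j\in[T]$. Intersect each default box with $\{y:|y-\hat y_j|\le\varepsilon+\varepsilon_2\}$ for all these $j$. Then Theorem III.3 still holds. For large $T$, (12) and (13) hold with $\varepsilon_1=\varepsilon_0$ and probability at least $1-2/T$.*

*Proof.* The new boxes satisfy (3). Neighbor sets are cut out by boxes in $\mathbb R^{mW}$, so there are at most $(T+1)^{2mW}$ of them. Consider those with at least $\sqrt T$ elements. Except with probability
$$2p(T+1)^{2mW}\exp(-\mu\varepsilon_0\sqrt T/4)\le1/T,$$
each contains, for every coordinate $i$ and sign, a time $j$ with $\pm w_{j[i]}\ge\varepsilon-\zeta-\varepsilon_0/4$. Every $y$ in a new box then satisfies $|y-\bar y_t|\le\zeta+\varepsilon_0/4+2\varepsilon_2\le\varepsilon_0$. The event of Proposition IV.2 does not refer to the boxes, so the proof of Theorem IV.4 applies. ∎

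## V. Lower Bounds

We now show that the rate in case (S) cannot be improved, even with unlimited computation.

**Theorem V.1.** *Consider case (S), with independent offline noise entries uniform on $[-\varepsilon,\varepsilon]$, where $0<\varepsilon\le1/2$. There are a control problem, a constant $c>0$, and, for each large $T$, an offline input and a finite family of systems with the following properties. The systems satisfy Assumptions 1 and 2 with $\beta=\zeta=0$ and constants independent of $T$. Moreover, for every $T_{\rm ini}\ge n$:*

1. *Let $\hat c(u)$ be any function of the records and $u$ that bounds $c_{\rm realized}(u)$ from above for all these systems and all admissible noise. For one of the systems, with probability tending to one, there are an online record and an input $u\in\mathcal U_1$ such that $\hat c(u)\ge c_{\rm realized}(u)+c\,a_T$.*
2. *For every controller, there are a system in the family and an online record such that, with probability at least $1/4$, the realized cost exceeds $\inf_{\mathcal U_1}c_{\rm realized}$ by at least $c\,T^{-\nu/(\nu+d)}$.*

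*Proof.* Take $R=2$, $\Omega=[-1,1]^d$, $\mathcal U=[-1,1]^{mN}$, $\mathcal Y=[-2,2]^{pN}$, and $\ell=0$. Let $Q=\mathrm{diag}(1,0,\dots,0)$ and $r_{[1]}=-2$. The cost is then the first entry of $y_{\rm sys}$ plus $2$.

Let $F_0$ be the delay chain
$$y_{t[1]}=u_{t-n[1]},\qquad y_{t[i]}=y_{t-n[i-1]}\quad(i\ge2),$$
cut off smoothly outside $\mathcal Z$, and put $B=\|F_0\|_{\mathcal H}+1$. The coordinates of its regressor $z^0_t$ are distinct input entries. Under independent uniform inputs, the $z_t^0$ are therefore uniform on $\Omega$ and have finite-range dependence. By Chernoff and union bounds, some realization places at least $c'TH^d$ regressors in every cube in $\Omega$ of side $H\ge H_T/2$. Fix its inputs and initial outputs.

For $H\le H_T$, place $\lfloor1/H\rfloor^d$ disjoint half-open cubes of side $H$ in $[-\frac12,\frac12]^d$. At least half of them contain at most $2^{d+1}TH^d$ regressors. Call these cubes *light*.

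For a light cube $D$ with center $z_D$, add $a\varphi((z-z_D)/H)$ to the first component of $F_0$. Here $a=c_2H^\nu$, and $\varphi$ is a fixed smooth function supported in $[-\frac14,\frac14]^d$ with $|\varphi|\le1$. For small $c_2$, the perturbation has $\mathcal H$-norm at most one. For large $T$, we have $a\le\min\{H/16,\varepsilon\}$.

With the same inputs and initial outputs, the first output changes by at most $a$, and only when $z_t^0\in D$. The other outputs are delayed copies of it. Thus at most $2^{d+1}pTH^d$ scalar offline outputs change, and different cubes change disjoint sets of outputs.

The perturbed trajectory stays in $\Omega$, because the perturbation acts only when $|u_{t-n[1]}|\le1/2$. Excitation persists because regressors move by at most $H_T/16$. Stability holds uniformly because the linearization is an $O(a/H)$ perturbation of a nilpotent system, and $a/H\to0$.

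*Claim 1.* Take $H=H_T$ and $\varphi=1$ on $[-\frac18,\frac18]^d$, and let $F_0$ generate the data. We have $aTH^d=c_2\log T$. For small $c_2$, the system associated with a given light cube is consistent with the offline record with probability at least
$$\Big(1-\frac a{2\varepsilon}\Big)^{2^{d+1}pTH^d}\ge T^{-2^{d+1}pc_2/\varepsilon}\ge H^{d/2}.$$
These events are independent, and there are at least $2^{-d-1}H^{-d}$ of them. With probability tending to one, one of them occurs, say for $D$.

Choose a noise-free online record of $F_0$ in $\Omega$ and an input $u\in\mathcal U$ whose first future regressor is $z_D$. This record is also admissible for the perturbed system, whose cost is larger by $a$. Hence $\hat c(u)\ge c_{\rm realized}(u)+c_2a_T$.

*Claim 2.* Take $H=T^{-1/(\nu+d)}$ and one light cube. Let $v$ be the unit vector of the coordinate $u_{t[1]}$. Use two functions $\varphi_\pm$ with values in $[-1,0]$, supported where $\pm v^\top z>0$, and equal to $-1$ within distance $1/16$ of $\pm v/8$. The two laws of the offline record are at total variation distance at most $2^{d+1}pc_2/\varepsilon$, which is at most $1/2$ for small $c_2$.

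Use an online record as in Claim 1, which is admissible for both systems. In each system, a suitable input lowers the cost by $a$, while no input with $u_{1[1]}$ on the other side of $v^\top z_D$ lowers it. By the total variation bound, any controller misses the correct side with probability at least $1/4$ for one of the two systems. ∎

The spaces of the exponential and inhomogeneous polynomial kernels contain the delay chain and the constants. Adding $\varepsilon/(pT)$ to the first component gives a system consistent with the data with probability at least $1/2$. For these kernels, the exponent in case (E) therefore cannot exceed one.

## VI. Conclusions

A structured version of RoKDeePC was presented whose optimization cost bounds the realized cost for all admissible noise. For stable systems in the kernel space, with exciting data, a tight noise bound, and a growing initial trajectory, this bound converges to the realized cost. The noise must be small or the conditions of Corollary IV.5 must hold. For the Sobolev kernels considered, the rate is optimal.

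Like the guarantee of [1], these results concern each finite-horizon problem and do not assert closed-loop stability. We have not tested the method numerically, and a real-time implementation remains open.

## Appendix A: Proof of Lemma IV.1

We use the norming-set method [22]. Let $\pi$ have degree at most $G\ge1$ in each variable, and let $D'\subseteq D''$ be cubes whose sides have ratio $\vartheta\ge1$. Split $D'$ into $(4dG^2)^d$ equal cubes, and let $X$ contain a point of each. Markov's inequality gives $\|\pi\|_{D'}\le2\|\pi\|_X$. Chebyshev's growth bound in each variable then gives
$$\|\pi\|_{D''}\le2(4\vartheta)^{dG}\|\pi\|_X.\tag{15}$$

*Case (S).* Partition $\mathbb R^d$ into a grid of half-open cubes $D$ of side $H\le1$, and let $D^*$ be the concentric cube of side $3H$. Let $E(D)$ be the error of best uniform approximation of $\delta$ on $D^*$ by polynomials of degree below $\tau$. The Bramble–Hilbert lemma and Sobolev embedding [23] bound $E(D)$ by $CH^\nu$ times the $W^{\tau,2}(D^*)$ seminorm of $\delta$. Each point lies in $3^d$ enlarged cubes, so
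$$\sum_DE(D)^2\le CH^{2\nu}.\tag{16}$$

Put $c_1=c_0(c_0/(4d\tau^2))^d$. Suppose that $H\ge H_T/c_1$, that $D$ meets $\Omega$, and that fewer than $c_1TH^d$ offline regressors in $D^*$ have $|\delta|>a$. Then
$$\|\delta\|_D\le C(a+E(D)).\tag{17}$$
Indeed, $D^*\cap\Omega$ contains a cube $D'$ of side $c_0H$. Each of its $(4d\tau^2)^d$ subcubes contains at least $c_1TH^d$ regressors, hence one with $|\delta|\le a$. Applying (15) to the best polynomial approximation proves (17).

Now take $H=C''a^{1/\nu}$, with $C''\ge1/c_1$ and $c_1(C'')^d>C'$. If $H\le1$, the claim follows from (16) and (17). Otherwise $a$ is bounded below, and the claim follows from $\|\delta\|_\Omega\le C$.

*Case (E).* For these kernels, the functions with $\|\delta\|_{\mathcal H}\le2B$ extend to entire functions that are uniformly bounded on each compact subset of $\mathbb C^d$. By Cauchy's estimates, for every $q\ge1$ the Taylor polynomial $\pi_G$ of degree $G$ in each variable satisfies
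$$\|\delta-\pi_G\|_{\mathcal Z}\le C_q\exp(-qG).\tag{18}$$
We may assume $a<1$. Take $G=\lceil\log(1/a)/q\rceil\le1+\log T$. For large $T$, each of the $(4dG^2)^d$ subcubes of $\Omega_0$ contains more than $T(\log T)^{-2d-1}$ regressors, hence one with $|\delta|\le a$. Applying (15) with $D'=\Omega_0$ and $D''=\mathcal Z$ gives
$$\|\delta\|_{\mathcal Z}\le Ca^{1-d\log(4\vartheta)/q}.$$
Choosing $q$ large proves the claim. ∎

## Appendix B: Proof of Proposition IV.2

We condition on the noise-free offline trajectory.

*Step 1: A counting bound.* Fix $a$ with $\max\{1/T,\zeta\}\le a\le1$, a number $P\ge1$, and a set $\mathcal N$ of at most $T^P$ maps $\Omega\to\mathbb R^p$, all independent of the noise. We claim that, with probability at least $1-T^{-2P}$, every $a$-consistent $\delta$ within uniform distance $a$ of $\mathcal N$ satisfies
$$M_\delta(C_1a)\le C_1P\log T/a,\tag{19}$$
where $C_1\ge1$ is a constant.

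For $\psi\in\mathcal N$, let $e^\psi$ solve $e_t^\psi=J_t\xi_t(e^\psi)+\psi(\bar z_t)$ with zero initial values. Put
$$\mathcal T_\psi=\{t\ge t_0:|e_t^\psi|>(3A+2)a\}.$$
For each $t\in\mathcal T_\psi$, fix a coordinate $i$ and a sign with $\pm e^\psi_{t[i]}>(3A+2)a$. These choices do not depend on the noise.

Suppose that $(\delta,e)$ satisfies (9) with $s=a$ and that $\|\delta-\psi\|_\Omega\le a$. By (8), $|e_t-e_t^\psi|\le3Aa$ for $t\ge t_0$. Thus $\pm e_{t[i]}>2a$ on $\mathcal T_\psi$, and $|e_t-w_t|\le\varepsilon$ forces
$$\mp w_{t[i]}<\varepsilon-2a\le\varepsilon-\zeta-a\qquad\forall t\in\mathcal T_\psi .$$
This event has probability at most $\exp(-\mu a\,\#\mathcal T_\psi)$. By a union bound, except with probability $T^{-2P}$, it occurs only for those $\psi$ with $\#\mathcal T_\psi\le3P\log T/(\mu a)$.

If $t\ge t_0+n$ and none of $t-n,\dots,t$ lies in $\mathcal T_\psi$, then
$$|\delta(\bar z_t)|\le a+|e^\psi_t-J_t\xi_t(e^\psi)|\le a+(1+L_1)(3A+2)a.$$
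At most $t_0+n+(n+1)\#\mathcal T_\psi$ times remain, which proves (19).

*Step 2: Case (E).* Rescale $\mathcal Z$ to $[-1,1]^d$. Take Taylor polynomials of degree $\lceil C\log T\rceil$ and round their bounded coefficients to multiples of $T^{-2}$. By (18), this gives a $1/T$-net of the ball $\|\delta\|_{\mathcal H}\le2B$, with $P=C(\log T)^d$.

Apply Step 1 at all levels $a=2^i(\log T)^{3d+3}/T$, $i\ge0$, that lie in $[\zeta,1]$. The total failure probability is at most $1/T$. If $s+\zeta>1/2$, the proposition is trivial. Otherwise, at the first level $a\ge\max\{s,\zeta\}$, (19) gives
$$M_\delta(C_1a)\le CT(\log T)^{-2d-2}.$$
Lemma IV.1 with $\chi'=(1+\chi)/2$ completes this case.

*Step 3: A recursion in case (S).* We describe $\delta$ only where it is large, using a two-scale version of the adaptive approximation of [21]. Let $\Gamma\ge1/c_1$ be a constant to be chosen later. The constants in this step do not depend on it. For $\Gamma^d\log T/T\le a\le\Gamma^{-\nu}$, put
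$$H=\Gamma a^{1/\nu}\max\{1,a_T/a\}^{1/d+1/\nu},\qquad\Lambda=\lceil Ha^{-1/\nu}\rceil .$$
The identity $Ta_T^{1+d/\nu}=\log T$ gives
$$H_T/c_1\le H\le1,\qquad TH^d\ge\Gamma^d\log T/a.\tag{20}$$
On each grid cube $D$ of side $H$ that meets $\Omega$, approximate $\delta$ as follows.

- If $E(D)>a$, split $D$ into $\Lambda^d$ equal cubes and use a polynomial on each. By (16), the error is at most $C(H/\Lambda)^\nu\le Ca$, and there are at most $C\Lambda^{2\nu}$ such cubes $D$.
- If $E(D)\le a$ and at least $c_1TH^d$ regressors in $D^*$ have $|\delta|>a$, use one polynomial, with error at most $a$. There are at most $3^dM_\delta(a)/(c_1TH^d)$ such cubes.
- Otherwise use zero. By (17), the error is at most $Ca$.

After rescaling each cube to $[0,1]^d$, the polynomial coefficients are bounded by a constant. Round them to multiples of $1/T$. We obtain an approximation with error at most $C_2a$, where $C_2\ge2$. The number of nonzero pieces is at most an integer $P\ge1$ with
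$$P\le C\Big(\frac{M_\delta(a)}{TH^d}+\Lambda^{2\tau}\Big).$$
There are at most $T^C$ possible pieces. For given $a$ and $P$, these approximations therefore lie in a deterministic set with at most $T^{CP}$ elements.

Put $C_3=C_1C_2$ and $a_i=C_3^i\Gamma^d\log T/T$ for $i\ge0$. Require $\Gamma\ge C_2$, so that $C_2\Gamma^{-\nu}\le1$. Apply Step 1 with accuracy $C_2a_i$ to these sets, for all $P\ge1$ and all $a_i\in[\zeta,\Gamma^{-\nu}]$. There are $O(\log T)$ levels, so the total failure probability is at most $1/T$. Outside that event, (19) and (20) give
$$M_\delta(a_{i+1})\le C_4\Gamma^{-d}M_\delta(a_i)+C_4\Lambda^{2\tau}\log T/a_i\tag{21}$$
for every $s$-consistent $\delta$, whenever $\max\{s,\zeta\}\le a_i\le\Gamma^{-\nu}$. Here $\Lambda$ is evaluated at $a_i$.

*Step 4: Solving the recursion.* Choose $q$ such that
$$q\ge1+2\tau(1/d+1/\nu),\qquad q(1/\chi-1)\ge d/\nu,$$
and then fix $\Gamma$ with $C_4\Gamma^{-d}\le C_3^{-q}/2$. Constants may now depend on $\Gamma$. The last term of (21) is at most $C\Phi(a_i)$, where
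$$\Phi(a)=TH_T^d\max\{1,a_T/a\}^q,\qquad\Phi(a_i)\le C_3^q\,\Phi(a_{i+1}).$$

Let $a_j$ be the first level at least $\max\{s,\zeta\}$. If $a_j\ge1$, then $s+\zeta$ is bounded below and the proposition is trivial. Otherwise let $a_i$ be the first level at least $\max\{a_T,a_j^\chi\}$, so that $i\ge j$. Since $\chi\ge\nu/(\nu+d)$, we have $a_0^\chi\le Ca_T$, and hence
$$a_i\le C\big(a_T+(s+\zeta)^\chi\big).$$
If $a_i>\Gamma^{-\nu}$, the proposition again follows from $\|\delta\|_\Omega\le C$. Otherwise, iterating (21) from $M_\delta(a_j)\le T$ and summing a geometric series gives
$$M_\delta(a_i)\le T(a_j/a_i)^q+C\Phi(a_i)\le CTa_i^{d/\nu}.$$
The last inequality uses $a_j\le a_i^{1/\chi}$ and $a_i\ge a_T$. Lemma IV.1 now gives $\|\delta\|_\Omega\le Ca_i$. ∎
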